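\documentclass[10pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{\ket{#1}\bra{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\large\bf Tight bounds on quadratically weighted measurement and entanglement recovery,\\ with an application to the choice of weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case success probability of the quadratically weighted measurement at every value of the optimal guessing probability, over all finite-dimensional ensembles with any finite number of states.
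In particular, its error is at most $1.2232\ldots$ times the optimal error, and no smaller constant is valid. The best previous constant was $5/4$.
We then show that the square is not the best weighting by this criterion.
Every power in some interval $(2,2+\delta)$, with $\delta$ not explicit, has a strictly smaller worst-case error ratio, while powers below $2$ and powers from $3$ upward have a strictly larger one.
The same statements hold for the recovery of a maximally entangled state.
\end{abstract}

\section{Introduction}

Optimal measurements and recovery maps are seldom available in closed form, so the analysis of a protocol usually rests on an explicit substitute and a guarantee on how much it loses.
For the pretty good measurement~\cite{belavkin,hw} the best guarantee is known.
If $P$ is the optimal guessing probability, then it succeeds with probability at least $P^2$~\cite{bk}.
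Renes~\cite{renes} sharpened this to $P^2+(1-P)^2/(n-1)$ for $n$ states and showed that equality can occur.
He closed by considering the variant which weights the states by their squares, obtained the bound $P^3+(1-P)^3/(n-1)^2$ for commuting ensembles, and suggested examining higher powers such as the cube of~\cite{bww}.
As he noted, Tyson~\cite{tyson09b} had already proved the bound $P^2$ for the square.
Recently Li, Zheng, and Jiang~\cite{lzj} treated all powers from one upward.
Their guarantee is strongest for the square, where it reads $2P^{3/2}/(1+\sqrt P)$ and limits the error to $5/4$ times the optimal error.
They left open what the sharp bounds are, and whether these would still single out the square.

Here we find the sharp bound for the square, and use it to compare the square with other powers.
First, when the number of states is unrestricted, the bound of~\cite{lzj} turns out to be tight for $P\le 0.6880\ldots$ and at no larger $P<1$.
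We give the exact curve on the remaining range, and with it the exact error ratio $1.2232\ldots$.
The worst ensembles consist of an orthonormal basis and some less likely Fourier vectors.
Second, we show that powers slightly above $2$ have a strictly smaller worst-case error ratio than the square, whereas the cube has a strictly larger one.
Neither fact is suggested by the known special cases: only the square is asymptotically optimal for nearly orthogonal pure states with fixed priors~\cite{holevo,tyson09a}, and for two pure states the cube has the smaller worst-case ratio, about $1.118$ against $(1+\sqrt2)/2$~\cite[Theorem~11]{tyson09a}.
All of these bounds and examples carry over to entanglement recovery.

\section{Setup}

\subsection{Weighted measurements}

All systems are finite-dimensional.
An ensemble is a family of operators $\rho_x\ge0$ on $B$, $x=1,\dots,n$, with $\sum_x\tr\rho_x=1$, and we restrict $B$ to the support of $\sum_x\rho_x$.
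Let $\{M_x\}$ be an optimal POVM, and write
\[
P=\sum_x\tr[M_x\rho_x]=\min\{\tr Y:Y\ge\rho_x\text{ for all }x\},\qquad \eta=1-P,\qquad Q_x=\id-M_x .
\]
For $q>0$ put $\sigma=(\sum_x\rho_x^q)^{1/q}$.
The measurement of power $q$ has elements $\sigma^{-q/2}\rho_x^q\sigma^{-q/2}$, and we call its success probability $P_q$.
Thus $P_1$ and $P_2$ are the quantities $P_{\rm pg}$ and $P_{\rm quad}$ of~\cite{renes}.
The worst-case error ratio is
\begin{align}
C_q:=\sup\frac{1-P_q}{1-P}\,,
\end{align}
where the supremum runs over all $n$, all $B$, and all ensembles with $P<1$.

For $q\ge2$ we will use
\[
s=\sigma^{1/2},\qquad T_x=s^{-1}\rho_xs^{-1},\qquad J_x=\rho_x^{q/2}\sigma^{(1-q)/2}.
\]
Operator monotonicity of the $q$th root gives $0\le T_x\le\id$, and hence $\tr\sigma\ge P$.
A symbol without its index denotes the whole family, with products taken separately for each $x$ and with $s$ and $\sigma$ read as constant families.
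We set $\ip VW=\sum_x\tr[V_x^\dagger W_x]$, and $\|\cdot\|$ is the associated norm.
Since $\sum_xJ_x^\dagger J_x=\sigma$,
\begin{align}
\label{eq:basic}
P_q=\ip J{JT},\qquad \|J\|^2=\ip s{Ms}=\tr\sigma,\qquad \ip s{Qs}=(n-1)\tr\sigma .
\end{align}
Finally, define positive measures on $(0,1]$ by
\begin{align}
\int f\,d\nu_1=\ip s{MsTf(T)},\qquad \int f\,d\nu_0=\ip s{QsTf(T)},\qquad \nu=\nu_1+\nu_0 .
\end{align}
The masses of $\nu_1$ and $\nu_0$ are $P$ and $\eta$.
When $q=2$ we have $J=sT$, so that $P_2=\sum_x\tr[\sigma T_x^3]$ is the trace expression of the geometric R\'enyi divergence~\cite{matsumoto} at order three.
In this case \eqref{eq:basic} gives
\begin{align}
\label{eq:moments}
P_2=\int t^2d\nu,\qquad \int\frac{d\nu_1}t\le\int t\,d\nu,\qquad \int\frac{d\nu_0}t\le(n-1)\int t\,d\nu .
\end{align}

\subsection{Entanglement recovery}
\label{sec:recovery}

Let $\rho_{AB}$ be a state with $|A|=d$.
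The largest squared fidelity with a maximally entangled state that a channel on $B$ can produce is $R=\frac1d\min\{\tr\tau_B:\rho_{AB}\le\id_A\otimes\tau_B\}$~\cite{krs}.
With $S_B=\tr_A\rho_{AB}^q$, the recovery map of power $q$ is the channel whose adjoint has Choi operator $S_B^{-1/2}\rho_{AB}^qS_B^{-1/2}$.
It achieves
\[
R_q=\tfrac1d\tr\big[\rho_{AB}S_B^{-1/2}\rho_{AB}^qS_B^{-1/2}\big].
\]
When $\rho_A$ is maximally mixed, this is Tyson's quadratic recovery~\cite{tyson10} for $q=2$, and the reweighted Petz map of~\cite{lzj} in general, both taken at the maximally mixed input.

The pairs $(R,R_q)$ possible in dimension $d$ are exactly the pairs $(P,P_q)$ possible with $n=d^2$.
This is the usual dense coding correspondence.
Given $\rho_{AB}$, take $\rho_x=d^{-2}U_x\rho_{AB}U_x^\dagger$, where the $U_x$ are the Weyl operators on $A$.
Then $\sum_x\rho_x^q=d^{1-2q}\id_A\otimes S_B$, so $P_q=R_q$, and averaging $Y$ over the $U_x$ shows that $P=R$.
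Given an ensemble, take $\rho_{AA'B}=\sum_x\Phi_x\otimes\rho_x$, where the $\Phi_x$ are the Bell states of $AA'$ and the recovery acts on $A'B$.
Now $S_{A'B}=\frac1d\id_{A'}\otimes\sigma^q$, so $R_q=P_q$.
The state is invariant under $U_x\otimes\bar U_x$, so we may assume $\tau_{A'B}=\id_{A'}\otimes Y$, and $R=P$.
It therefore suffices to discuss measurements.

\section{Bounds}

The constraints in \eqref{eq:moments} lead to the constant $5/4$ and no further, so we need another one.
We start from the trace norm duality used by Holevo and Tyson~\cite{holevo,tyson09b}.
Let $N_x=sJ_x^\dagger Q_xJ_xs$ and $N=\sum_xN_x$, so that $N\le\sigma^2$.
The column with entries $M_x^{1/2}$ is an isometry, and the column with entries $M_x^{1/2}J_xs$ has absolute value $(\sigma^2-N)^{1/2}$. Hence
\begin{align}
\label{eq:holder}
\re\ip s{MJ}\le\tr(\sigma^2-N)^{1/2}.
\end{align}
Next we separate the contributions of the different $x$.
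Put $Y_x=(\sigma^2-N_x)^{1/2}$.
As the inverse square root is operator decreasing,
\begin{align}
\label{eq:super}
\tr\sigma-\tr(\sigma^2-N)^{1/2}
&=\frac12\sum_x\int_0^1\tr\big[N_x(\sigma^2-rN)^{-1/2}\big]dr\notag\\
&\ge\frac12\sum_x\int_0^1\tr\big[N_x(\sigma^2-rN_x)^{-1/2}\big]dr=\sum_x\tr[\sigma-Y_x].
\end{align}
This is a standard submodularity property of trace functions; compare~\cite{ahp}.
To estimate the individual terms, take any function $z:[0,1]\to[0,1)$, and set $Z=z(T)$ and $Y'_x=s(\id-Z_x)s$.
Expanding the last trace below verifies the identity
\begin{align}
\label{eq:test}
2\tr[\sigma-Y_x]={}&\tr\big[J_x^\dagger Q_xJ_x(\id-Z_x)^{-1}\big]-\tr\big[\sigma Z_x^2(\id-Z_x)^{-1}\big]\notag\\
&+\tr\big[(Y'_x-Y_x)(Y'_x)^{-1}(Y'_x-Y_x)\big].
\end{align}
Here $(Y'_x)^{-1}\ge\sigma^{-1}$, and $(Y'_x-Y_x)s^{-1}=u_x-sZ_x$ for $u_x=(\sigma-Y_x)s^{-1}$.
Moreover $(s-u_x)^\dagger(s-u_x)=s^{-1}Y_x^2s^{-1}=\sigma-J_x^\dagger Q_xJ_x$.
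Combining \eqref{eq:holder}--\eqref{eq:test} with $\|J\|^2=\tr\sigma$ gives the inequality on which the rest of the paper depends.

\begin{prop}
\label{prop:key}
For every ensemble, every $q\ge2$, and every function $z:[0,1]\to[0,1)$,
\begin{align}
\label{eq:key}
\Xi:=2\|J\|^2-2\re\ip s{MJ}-\ip J{QJ(\id-Z)^{-1}}+\ip s{sZ^2(\id-Z)^{-1}}\ \ge\ \|u-sZ\|^2,
\end{align}
where the family $u$ satisfies
\begin{align}
\label{eq:riccati}
su+u^\dagger s-u^\dagger u=J^\dagger QJ .
\end{align}
\end{prop}

One choice of $z$ serves throughout.
Let $h_0(t)=(1-\sqrt{1-t^2})/t$, a convex function with $h_0(\sin\theta)=\tan\frac\theta2$, and fix
\begin{align}
z(t)=t\,h(t),\qquad
h(t)=\begin{cases}\min\{h_0(t),\tfrac14\},&t\le\tfrac23,\\0,&t>\tfrac23.\end{cases}
\end{align}
We abbreviate
\[
\ell(t)=\frac{t(1-h(t)^2)}{1-t\,h(t)},\qquad \kappa(t)=\frac{t\,h(t)^2}{1-t\,h(t)} .
\]
For $t>\frac23$ we have $\ell(t)=t$ and $\kappa(t)=0$.
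On $(0,\frac23]$ we have $\kappa\le\frac1{20}$, and $\ell$ is convex there, being the maximum over $a\in[0,\frac14]$ of the convex functions $t(1-a^2)/(1-ta)$.
Wherever $h_0(t)\le\frac14$, we have $\ell(t)=2h_0(t)$.

\subsection{The quadratic measurement}

Define the decreasing function
\[
\beta(\theta)=1-h_0'(\sin\theta)=1-\frac1{\cos\theta\,(1+\cos\theta)},
\]
and let $\theta_0,\theta_1,\theta_*\in(0,\frac\pi2)$ be the unique solutions of
\[
\tan^3\theta_0+2\tan\theta_0=1,\qquad \tan\theta_1=\beta(\theta_1),\qquad \sin\theta_*=\beta(\theta_*).
\]
Their values are $\theta_0\approx0.4257$, $\theta_1\approx0.4078$, and $\theta_*\approx0.4352$.
Set $p_i=1/(1+\tan\theta_i)$, so that $p_0\approx0.6880$ and $p_1\approx0.6983$.

\begin{prop}
\label{prop:curve}
For $0<P\le1$, the infimum of $P_2$ over all ensembles, of any size and dimension, with optimal guessing probability $P$ is
\begin{align}
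\label{eq:curve}
g(P)=\begin{cases}
\dfrac{2P^{3/2}}{1+\sqrt P},&P\le p_0,\\[2.5ex]
\dfrac{P^3+\eta^3}{P^2+\eta^2},&p_0\le P\le p_1,\\[2.5ex]
\displaystyle\min_{0\le\theta\le\pi/2}\Big\{\frac1P\big(P-\eta\cos\theta\tan\tfrac\theta2\big)^2+\eta\sin^2\theta\Big\},&P\ge p_1,
\end{cases}
\end{align}
where $\eta=1-P$. Furthermore,
\begin{align}
\label{eq:C2}
C_2=\max_{0\le\theta\le\pi/2}\big(\cos^2\theta+2\cos\theta\tan\tfrac\theta2\big)=1.22324\ldots .
\end{align}
\end{prop}

We prove the lower bounds first and then give the examples.
If $P=1$, then \eqref{eq:moments} forces $\nu$ to sit at $t=1$, so assume $P<1$.

The first case is the bound of~\cite[Theorem~1]{lzj}.
We rederive it, since the argument also gives a version for fixed $n$.
Let $t_1$ and $t_0$ be the means of $\nu_1/P$ and $\nu_0/\eta$, and put $y=t_0/t_1$ and $y_n=\eta/((n-1)P)\le1$.
By Jensen's inequality, \eqref{eq:moments} implies $t_1^2(P+\eta y)\ge P\max\{1,y_n/y\}$ and $P_2\ge t_1^2(P+\eta y^2)$. Thus
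\begin{align}
\label{eq:phi}
P_2\ge\max\{1,y_n/y\}\,\varphi(y),\qquad \varphi(y)=P\,\frac{P+\eta y^2}{P+\eta y}.
\end{align}
The function $\varphi$ decreases up to $\hat y=\sqrt P/(1+\sqrt P)$ and increases afterwards, and $\varphi(\hat y)=2P\hat y$ is the first line of \eqref{eq:curve}.
In addition, $\varphi(y)/y=P+P^2(1/y-1)/(P+\eta y)$ decreases on $(0,1]$.
Therefore
\begin{align}
\label{eq:finite}
P_2\ge\varphi(y_n)=\frac{P^3+\eta^3/(n-1)^2}{P^2+\eta^2/(n-1)}\qquad\text{whenever }y_n\ge\hat y .
\end{align}
The numerator is the bound of~\cite{renes} for commuting states.
Equality holds in \eqref{eq:finite} for the distribution used there, with trivial $B$, one outcome of probability $P$, and the rest equally likely.

For $P\ge p_0$ we add Proposition~\ref{prop:key}.
At $q=2$, the inequality $\Xi\ge0$ reads
\begin{align}
\label{eq:new}
2\int t\,d\nu-2P\ \ge\ \int\ell\,d\nu_0-\int\kappa\,d\nu_1 .
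\end{align}
Take multipliers $\lambda\ge0$ for \eqref{eq:new} and $\gamma\ge0$ for the first inequality in \eqref{eq:moments}.
Then $P_2\ge\int L_1d\nu_1+\int L_0d\nu_0$, where
\begin{align}
L_1(t)&=t^2-2\lambda(t-1)-\gamma(t-1/t)-\lambda\kappa(t),\\
L_0(t)&=t^2-(\lambda+\gamma)t+\lambda(\ell(t)-t).
\end{align}
Now let $t_1\in[0.9,1]$ and $t_0=\sin\theta$, with $0<\theta\le0.44$, be any numbers satisfying
\begin{align}
\label{eq:kkt}
2\lambda+\gamma(1+t_1^{-2})=2t_1,\qquad 2\lambda\beta(\theta)+\gamma=2\sin\theta .
\end{align}
We claim that $t_1$ minimizes $L_1$ and $t_0$ minimizes $L_0$ on $(0,1]$.

The first equation implies $\lambda+\gamma\le1$.
It also says that $L_1+\lambda\kappa$, whose second derivative is at least $2$, is stationary at $t_1$. Hence
\begin{align}
\label{eq:L1}
L_1(t)-L_1(t_1)\ge(t-t_1)^2-\kappa(t)\ge0,
\end{align}
because $(0.9-\frac23)^2>\frac1{20}$.
As $h_0(t_0)<\frac14$, the second equation says that $L_0$ is stationary at $t_0$.
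Convexity of $\ell$ then gives
\begin{align}
\label{eq:L0a}
L_0(t)-L_0(t_0)\ge(t-t_0)^2\qquad(t\le\tfrac23).
\end{align}
For larger $t$ we compare with $t'=\frac{36}{85}$, where $\ell(t')=\frac49>t'$.
Using $\lambda+\gamma\le1$,
\begin{align}
\label{eq:L0b}
L_0(t)-L_0(t_0)\ge L_0(t)-L_0(t')\ge t^2-t-\big(t'^2-2t'+\tfrac49\big)\ge\tfrac13-\big(\tfrac{49}{85}\big)^2>0\qquad(t>\tfrac23).
\end{align}
This proves the claim, and so
\begin{align}
\label{eq:dual}
P_2\ge PL_1(t_1)+\eta L_0(t_0).
\end{align}

We apply this with parameters of the form
\begin{align}
\label{eq:param}
t_1=1-k(1-\cos\theta),\qquad \eta/P=k\tan\theta,\qquad 0\le k\le1 .
\end{align}
Since $t_0-h_0(t_0)=\cos\theta\tan\frac\theta2$, these satisfy $P(1-t_1)=\eta(t_0-h_0(t_0))$, and the terms containing $\lambda$ cancel in \eqref{eq:dual}.
If $k=1$, the terms containing $\gamma$ cancel too.
So \eqref{eq:dual} becomes $P_2\ge Pt_1^2+\eta t_0^2$, provided $k=1$ or $\gamma=0$.

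If $p_0\le P\le p_1$, take $k=1$, so that $\theta\in[\theta_1,\theta_0]$ and $t_1=\cos\theta>0.9$.
On this interval $\beta(\theta)\le\tan\theta\le1/(2+\tan^2\theta)$, which ensures that \eqref{eq:kkt} has a nonnegative solution $(\lambda,\gamma)$.
This gives the second line of \eqref{eq:curve}.

If $P\ge p_1$, take $\gamma=0$ and $\lambda=t_1=\sin\theta/\beta(\theta)$ with $\theta\in[\theta_1,\theta_*]$.
Then $0.9<\cos\theta\le t_1\le1$, so \eqref{eq:param} determines a value $k\in[0,1]$ and a value of $P$.
The latter is continuous in $\theta$ and equals $p_1$ and $1$ at the endpoints, so every $P\ge p_1$ occurs.
The resulting bound is the expression in braces in \eqref{eq:curve}.
At fixed $P\ge p_1$ that expression is convex in $\sin\theta$, and $\sin\theta=t_1\beta(\theta)$ is its stationarity condition.
This gives the third line.

At $\theta=\theta_*$ we have $\lambda=t_1=1$ and $\gamma=0$.
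For every ensemble, \eqref{eq:dual} then gives $1-P_2\le(1-L_0(\sin\theta_*))\eta$.
The constant is the value of the concave function $1-t^2+2t-2h_0(t)$ at its stationary point, which is the maximum in \eqref{eq:C2}.

All of these bounds are approached by a single family of pure-state ensembles.
In dimension $a$, give each of the $a$ basis vectors $\ket l$ the probability $P/a$.
Add $ka$ further vectors
\[
\ket{\phi_j}=\frac1{\sqrt a}\sum_{l=1}^a\exp\Big(\frac{2\pi i\,jl}{a\max\{1,k\}}\Big)\ket l,\qquad j=1,\dots,ka,
\]
each of probability $yP/a$, where $y\le1$ and $ky=\eta/P$.
Measuring in the basis succeeds with probability $P$, and $Y=(P/a)\id$ shows that this is optimal.
Let $F=\sum_j\ketbra{\phi_j}$, so that $\sigma=(P/a)(\id+y^2F)^{1/2}$.
If $k\ge1$, then $F=k\id$ and $P_2=\varphi(y)$.
The choice $y=\hat y$ has $k\ge1$ exactly when $P\le p_0$, because $(\eta/P)\hat y^2+2\hat y=1$.
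If $k\le1$, then $F$ is a projector whose diagonal entries all equal $k$.
Writing $y=\tan\theta$, we find
\[
P_2=P\big(1-k(1-\cos\theta)\big)^2+\eta\sin^2\theta ,
\]
which matches \eqref{eq:param}.
Every rational $k>0$ is available, so $g(P)$ is approached at each fixed $P$.
Letting $k\to0$ at $\theta=\theta_*$ gives \eqref{eq:C2} and completes the proof of Proposition~\ref{prop:curve}.

The improvement over~\cite{lzj} is strict for all $p_0<P<1$.
For $k=1$ we have $g(P)=\varphi(\eta/P)$ and $\eta/P\neq\hat y$.
For $0<k<1$, strict convexity of $1/t-t$ gives $P(1/t_1-t_1)<\eta t_0$, and therefore $g(P)>\varphi(t_0/t_1)\ge\varphi(\hat y)$.

\subsection{Other weights}

For commuting states $P_q$ never decreases with $q$ (see also~\cite[Theorem~2]{lzj}), which makes higher powers attractive.
For general ensembles, raising the power helps at first and then does harm.

\begin{prop}
\label{prop:powers}
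There is a $\delta>0$ such that
\begin{align}
\label{eq:drift}
C_q\le C_2-\tfrac1{100}(q-2)\qquad\text{for }2<q<2+\delta .
\end{align}
On the other hand, $C_q>C_2$ for $0<q<2$, $C_q>\frac54$ for $q\ge3$, and $C_q>\frac65$ for every $q>0$.
\end{prop}

The lower bounds come from a variant of the example above.
Take $L$ orthogonal blocks of $a$ basis vectors, each vector of unnormalized weight $1$, and let $f_j$ be the uniform superposition in block $j$.
Add the vectors $\phi_j=\sqrt w\,f_j+\sqrt{1-w}\,e$, each of weight $y>0$, where $0<w\le1$ and $e$ is one further orthonormal direction.
Measuring in the basis shows that the optimal error has weight at most $Ly$.

Put $S=\sigma^q$ and $c=(1+y^qw)^{-1/2}$.
The operator $S$ equals $1$ on vectors orthogonal to $e$ and to all $f_j$.
It equals $c^{-2}$ on combinations of the $f_j$ whose coefficients sum to zero.
The remaining invariant subspace contains $\bar f=L^{-1/2}\sum_jf_j$ and $\bar\phi=L^{-1}\sum_j\phi_j$.
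From $S\ge\ketbra{\bar f}$ and $S\ge Ly^q\ketbra{\bar\phi}$ we get $\bra{\bar f}S^{-1/2}\ket{\bar f}\le1$ and $\bra{\bar\phi}S^{-1/2}\ket{\bar\phi}\le(Ly^q)^{-1/2}$, so this subspace contributes nothing as $L\to\infty$.
In that limit a basis vector is identified with probability $(1-(1-c)/a)^2$, and $\phi_j$ with probability $y^qw^2c^2$.
Sending $a\to\infty$ gives
\begin{align}
C_q\ge1-y^qw^2c^2+\frac{2(1-c)}y .
\end{align}
For $q<2$, take $w=1$ and $y^q=\tan^2\theta_*$.
The bound is $\cos^2\theta_*+2(1-\cos\theta_*)/y$, which exceeds $C_2$ since $y<\tan\theta_*$.
For $q\ge3$, take $y=2$ and $y^qw=2$, which gives at least $\frac{11}6-\frac1{\sqrt3}>1.255$.
For arbitrary $q$, take $y=1$ and $w=\frac12$, which gives $\frac{17}6-2\sqrt{2/3}>1.2$.

It remains to prove \eqref{eq:drift}.
Write $q=2+2\eps$.
If the claim is false, there is a sequence of ensembles with $\eta>0$, and of values $\eps\le\frac14$ decreasing to zero, such that
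\begin{align}
\label{eq:contra}
P_q-1+C_2\eta<\eps\eta/50 .
\end{align}
We will show that such ensembles resemble the extremal ones for $q=2$ closely enough that raising the power must help them.
All asymptotic notation refers to this sequence, along which $n$, the dimension, and $\eta$ may vary freely.
We write $V\simeq W$ for $\|V-W\|=o(\sqrt\eta)$, and put $t_*=\sin\theta_*\approx0.42163$ and $z_*=z(t_*)=1-\cos\theta_*\approx0.09323$.

\medskip\noindent\emph{Size of the perturbation.}
Let $\xi:V\mapsto\rho V\sigma^{-1}$ be the relative modular operator~\cite{petz}, which is positive for our inner product.
Then $\xi^{1/2}s=\rho^{1/2}$, $\xi s=sT$, and $\xi^{1+\eps}s=J$. Define
\[
D=J-sT=(\xi^{1+\eps}-\xi)s .
\]
Let $\mathbb E$ denote the expectation in the unit vector $\rho^{1/2}$, so that $\mathbb E\,\xi^\alpha=\sum_x\tr[\rho_x^{1+\alpha}\sigma^{-\alpha}]$.
We have $\mathbb E\,\xi^q\le1$ because $\rho_x^q\le\sigma^q$, and $\mathbb E\,\xi^{q-1}=\tr\sigma\ge P$.
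The arithmetic-geometric mean inequality $\xi^{q-1}\le\frac2q\xi^{q/2}+(1-\frac2q)\xi^q$ then yields
\begin{align}
\label{eq:apriori}
\mathbb E(1-\xi)^2\le\mathbb E(1-\xi^{q/2})^2\le2(1-\mathbb E\,\xi^{q/2})\le q\eta .
\end{align}
Convexity of $\sinh$ on $[0,\infty)$ gives $\sqrt t\,|t^\eps-1|\le\eps|t^{1+\eps}-1|$ for $t\ge0$.
Since also $\mathbb E\,\xi^{q/2}=\ip s{JT}$,
\begin{align}
\label{eq:D}
\|D\|^2\le2\eps^2(1-\mathbb E\,\xi^{q/2})=\eps^2\big(1-P_q+\|(s-J)T^{1/2}\|^2\big)\le q\eps^2\eta .
\end{align}

\medskip\noindent\emph{Near equality.}
Take $L_1$ and $L_0$ with $\lambda=1$ and $\gamma=0$. Their minima are $L_1(1)=1$ and $L_0(t_*)=1-C_2$.
By \eqref{eq:basic} and \eqref{eq:key}, $P_q-\Xi$ is a quadratic polynomial in $J$.
Its value at $sT$ is $\int L_1d\nu_1+\int L_0d\nu_0$, which we write as $1-C_2\eta+\Sigma$ with $\Sigma\ge0$.
Expanding about this point gives
\begin{align}
\label{eq:expand}
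P_q-1+C_2\eta\ \ge\ \Xi+\Sigma+2\re\ip{G_1-G_0}D-2\|D\|^2,
\end{align}
where
\[
G_1=Ms(\id-T)^2,\qquad G_0=QsT\omega(T),\qquad \omega(t)=2-t-\frac1{1-z(t)} .
\]
Let $b=\|M^{1/2}(s-J)\|^2$.
Using $\|J\|^2=\ip s{Ms}$, we can rewrite $\Xi$ as
\begin{align}
\label{eq:b}
\Xi=b-\ip J{QJZ(\id-Z)^{-1}}+\ip s{sZ^2(\id-Z)^{-1}} .
\end{align}
Since $\|Q^{1/2}sT^{1/2}\|^2=\eta$ and $z\le\frac16$, it follows that $\|G_0\|=O(\sqrt\eta)$ and $b\le\Xi+O(\eta)$.
Also $\|G_1\|\le\sqrt b+\|D\|$.
Thus \eqref{eq:contra}, \eqref{eq:D}, and \eqref{eq:expand} give $\Xi+\Sigma\le O(\eps)(\eta+\sqrt{\eta\,\Xi})$.
Both terms on the left are nonnegative, so
\begin{align}
\label{eq:small}
\Xi=o(\eta),\qquad\Sigma=o(\eta),\qquad 1-P_q=(C_2+o(1))\eta .
\end{align}

By \eqref{eq:L1}--\eqref{eq:L0b}, we have $L_1(t)-1\ge\frac12(1-t)^2$, and $L_0(t)-L_0(t_*)$ is at least a fixed positive multiple of $(t-t_*)^2$.
Hence $\int(1-t)^2d\nu_1$ and $\int(t-t_*)^2d\nu_0$ are both $o(\eta)$.
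Let $\Pi$ be the spectral projector of $T$ for $[\frac13,\frac12]$, and put $m=s\Pi$.
The first estimate gives $M^{1/2}m\simeq0$, and so $Qm\simeq Q^{1/2}m\simeq m$.
For any fixed function $f$ which is continuous at $t_*$, the two estimates give
\begin{align*}
Q^{1/2}sf(T)&\simeq f(t_*)m&&\text{if }|f(t)|\le\text{const}\cdot\sqrt t,\\
sf(T)&\simeq f(t_*)m&&\text{if }|f(t)|\le\text{const}\cdot\sqrt t\,(1-t).
\end{align*}
In particular, with \eqref{eq:key} for the last relation,
\begin{align}
\label{eq:approx}
\|m\|^2=\frac\eta{t_*}+o(\eta),\qquad mT\simeq t_*m,\qquad Q^{1/2}J\simeq t_*m,\qquad u\simeq sZ\simeq z_*m .
\end{align}
The same rules evaluate \eqref{eq:b} and \eqref{eq:D}.
As $t_*^2=z_*(2-z_*)$, the results are
\begin{align}
\label{eq:norms}
\|G_1\|^2\le b+o(\eta)=\Big(\frac{z_*^2}{t_*}+o(1)\Big)\eta,\qquad
\|D\|^2\le\big(C_2+(1-t_*)^2+o(1)\big)\eps^2\eta .
\end{align}

\medskip\noindent\emph{The projector $\Pi$ almost commutes with $s$.}
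Write $s_{11}=\Pi s\Pi$, $s_{21}=\Pi^\perp s\Pi$, and $s_{22}=\Pi^\perp s\Pi^\perp$, and let
\[
V=\int_0^\infty e^{-rs_{22}}s_{21}e^{-rs_{11}}\,dr,\qquad\text{so that}\qquad s_{22}V+Vs_{11}=s_{21} .
\]
Positivity of $s$ gives $|\bra\psi s_{21}\ket\chi|^2\le\bra\psi s_{22}\ket\psi\bra\chi s_{11}\ket\chi$.
By the Cauchy--Schwarz inequality in $r$, the operator norm of each $V_x$ is then at most $\frac12$.
The terms $s_{22}V$ and $Vs_{11}$ have nonnegative inner product, so each has norm at most $\|s_{21}\|\le\|m\|$.
It follows that $\|sV\|$ and $\|Vs\|$ are $O(\sqrt\eta)$.

Now take the inner product of \eqref{eq:riccati} with $V$.
These bounds and \eqref{eq:approx} let us replace $u$ by $z_*m$ and $Q^{1/2}J$ by $t_*m$ at a cost of $o(\eta)$.
The terms $m^\dagger s$ and $m^\dagger m$ drop out, since $V^\dagger\Pi=0$. What remains is
\[
o(\eta)=\ip V{\sigma\Pi}=\ip V{s_{22}s_{21}+s_{21}s_{11}}=\|s_{21}\|^2 .
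\]
As $m-m^\dagger=s_{21}-s_{21}^\dagger$, we conclude that $m\simeq m^\dagger$.

\medskip\noindent\emph{The sign of the perturbation.}
For $r>0$ let $w_r=(1-\xi)(\xi+r)^{-1}\rho^{1/2}$ and $v_r=\xi^{1/2}w_r$.
The integral representation of $\xi^\eps$ gives
\begin{align}
\label{eq:integral}
D=-\frac{\sin\pi\eps}\pi\int_0^\infty\frac{r^\eps}{1+r}\,v_r\,dr .
\end{align}
By \eqref{eq:apriori} we have $\|v_r\|\le\frac12\sqrt{q\eta/r}$ and $\|s^{-1}v_rs\|=\|s^{-1}\rho^{1/2}w_r\|\le\sqrt{q\eta}/r$.
The equation $(\xi+r)v_r=\xi(s-sT)$ means that $\rho v_r+rv_r\sigma=\rho s(\id-T)$.
Multiply it on the left by $\Pi s^{-1}$, take traces, and sum over $x$ to obtain
\[
\ip{mT}{v_r}+r\ip{m^\dagger}{s^{-1}v_rs}=\ip m{mT(\id-T)}=(1-t_*)\eta+o(\eta).
\]
For fixed $r$, we may exchange $m$ and $m^\dagger$ in these inner products at a cost of $o(\eta)$.
Since $\ip m{s^{-1}v_rs}=\ip{m^\dagger}{v_r}$, the left side equals $(t_*+r)\ip m{v_r}+o(\eta)$.
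The bound on $\|v_r\|$ and $\eps\le\frac14$ allow dominated convergence in \eqref{eq:integral}, so
\begin{align}
\label{eq:sign}
\frac{\ip mD}{\eps\eta}\ \longrightarrow\ -\int_0^\infty\frac{(1-t_*)\,dr}{(1+r)(t_*+r)}=\ln t_* .
\end{align}

We can now evaluate \eqref{eq:expand}.
Since $G_0\simeq t_*\omega(t_*)m$,
\[
\lim\frac{-\re\ip{G_0}D}{\eps\eta}=t_*\,\omega(t_*)\,|\ln t_*|>0.173 .
\]
Since $M^{1/2}m\simeq0$, we have $\ip m{G_1}=o(\eta)$.
To leading order, then, only the part of $D$ orthogonal to $m$ pairs with $G_1$.
By \eqref{eq:approx} and \eqref{eq:sign}, the part along $m$ has squared norm $(t_*\ln^2t_*+o(1))\eps^2\eta$.
Hence \eqref{eq:norms} gives
\[
\limsup\frac{|\ip{G_1}D|}{\eps\eta}\le\Big[\frac{z_*^2}{t_*}\big(C_2+(1-t_*)^2-t_*\ln^2t_*\big)\Big]^{1/2}<0.161 .
\]
The right side of \eqref{eq:expand} is therefore eventually larger than $0.024\,\eps\eta$.
This contradicts \eqref{eq:contra} and proves Proposition~\ref{prop:powers}.

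\section{Discussion and open problems}

One trace inequality has given the best possible guarantee for the quadratically weighted measurement in terms of the optimal guessing probability alone.
Its remainder term controls the nearly extremal ensembles well enough to show that a slightly larger power has a smaller worst-case error ratio.
By Section~\ref{sec:recovery}, the bounds $R_2\ge g(R)$ and $1-R_2\le C_2(1-R)$ hold for entanglement recovery and are tight when $|A|$ is unrestricted, and Proposition~\ref{prop:powers} applies to the ratio of infidelities.
The states which show tightness have a maximally mixed marginal on $A$, so they are Choi states of channels.
We have not treated channel recovery at other input states.

The best power remains unknown.
Any power with a smaller error ratio than the square lies strictly between $2$ and $3$, and it can lower the ratio by less than two percent.
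Our proof of \eqref{eq:drift} gives no value for $\delta$.
It also concerns only $C_q$, and does not assert that a larger power improves on $g(P)$ at every $P$.

It would also be useful to have the full curve for a fixed number of states, as~\cite{renes} provides for the pretty good measurement.
Equation~\eqref{eq:finite} settles the range $(1-P)(1+\sqrt P)\ge(n-1)P^{3/2}$, and a binary distribution attains $g$ on $[p_0,p_1]$ for every $n\ge2$.
Our examples with $P$ near one use more and more states, and we do not know the exact error ratio at fixed $n$.

\end{document}
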